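# Finite-Horizon Predictions Give the Maximal Control Barrier Function for Vehicles That Can Hold a Turn in Simply Connected Planar Workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar vehicles that move without side slip at a speed of at least $v_{\min}>0$ and can hold their current path curvature. This includes common car and fixed-wing models with actuator rate limits. We prove that inside a piecewise smooth simple closed wall of length $P$, every prediction horizon $T>2P/v_{\min}$ is exact. The finite-horizon safety value function, without any terminal constraint, is then a Lipschitz continuous Control Barrier Function (CBF), and its safe set is the whole viability kernel. The bound is optimal in the worst case up to a factor of at most four. It follows from a geometric inequality: a curve in a Jordan domain that is more than twice as long as the boundary has an osculating circle inside the domain. We extend the result to well-separated free-standing obstacles, given a known safe clearance, and for the kinematic bicycle also to narrow passages that form no circuit. Without such conditions, a single free-standing obstacle can make every finite horizon fail. Wherever our horizons are exact, Model Predictive Control (MPC) with a horizon longer by one sampling period is recursively feasible for any cost and needs no terminal set.

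## I. Introduction

A Control Barrier Function reduces safety over an infinite time span to a condition on the present input [3]. For a system

$$\dot x=f(x,u),\qquad u\in\mathcal U,\tag{1}$$

with state constraint

$$x\in\mathcal H:=\{x\mid h(x)\ge0\},\tag{2}$$

the zero-superlevel set of a CBF is a control-invariant subset of $\mathcal H$. The best possible such set is the *viability kernel*, which consists of all states from which (2) can be satisfied forever. Its definition involves an infinite horizon, whereas a prediction is finite.

Existing constructions deal with this in two ways. Hamilton-Jacobi methods reach the kernel in the limit of long horizons [4], [5], and truncating a prediction disregards violations that occur later [6]. Backup methods instead end each prediction in a known safe set or maneuver [7], [8], such as a loiter circle [9]. This is safe, but may exclude viable states. That a terminal set excludes none is sometimes taken as an assumption, and the horizon is then increased until the computed value settles [10]. Exact answers are available for special constraints, for example for a Dubins car and a half-plane [11].

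Our starting point is the work of Wiltz, Tan and Dimarogonas [1], continued in [2]. They maximize the smallest value of $h$ along a finite prediction that must visit a known subset $\mathcal F$ of a control-invariant set. For a bicycle that cannot stop, they derive both $\mathcal F$ and the horizon from the turning circle. Their theorem assumes that the resulting value function is Lipschitz continuous. They show that the safe set grows with the horizon, which leads to the question whether some finite horizon gives the entire kernel.

We answer this question for planar vehicles without side slip that can hold a turn. In a simply connected workspace, every feasible path longer than twice the perimeter passes through a state whose current turning circle is free. A prediction of this length therefore certifies safety forever. We obtain the maximal CBF from an explicit horizon that depends on the dynamics only through the minimum speed. No terminal set is needed, and Lipschitz continuity is a conclusion.

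The closest geometric result is the theorem of Pestov and Ionin [12]. In the form given by Petrunin and Zamora Barrera [13], a simple loop with at most one corner, which is convex, encloses one of its osculating circles. Ahn et al. [14] applied the Pestov-Ionin theorem to reachability under a curvature bound. We borrow from these works the use of largest tangent discs. A prediction, however, need not contain a loop. Our main step is a length bound for open arcs, which we obtain from a bounded function that increases along the arc.

Sec. II collects preliminaries. Sec. III proves the length bound and constructs the CBFs. Sec. IV treats MPC, Sec. V gives a counterexample with one obstacle, and Sec. VI concludes.

*Notation.* We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. Straight lines count as circles of curvature zero. A *Jordan domain* is the open bounded region enclosed by a simple closed curve, and its *perimeter* is the length of that curve. *Piecewise smooth* means piecewise regular $C^1$ without cusps.

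## II. Preliminaries

Throughout, $\mathcal U$ is compact and $f$ is continuous, bounded, and Lipschitz in $x$ with constant $L_f$. The sets $f(x,\mathcal U)$ are convex, and $h$ is Lipschitz with constant $L_h$. The solution of (1) from $x$ under a measurable input $\boldsymbol u$ is $\boldsymbol\varphi(t;x,\boldsymbol u)$.

### A. Control Barrier Functions

**Definition 1.** A Lipschitz function $b$ is a *CBF* if $\mathcal C=\{b\ge0\}$ is a control-invariant subset of $\mathcal H$ and, for some class $\mathcal K$ function $\chi$,

$$\sup_{u\in\mathcal U}\ \limsup_{t\downarrow0}\frac{b(x+tf(x,u))-b(x)}{t}\ge-\chi(b(x))\qquad\forall x\in\mathcal C.\tag{3}$$

Where one-sided directional derivatives exist, (3) is the condition used in [1]. We study the functions

$$H_T(x):=\max_{\boldsymbol u}\min_{t\in[0,T]}h(\boldsymbol\varphi(t;x,\boldsymbol u)),\qquad H_\infty(x):=\max_{\boldsymbol u}\inf_{t\ge0}h(\boldsymbol\varphi(t;x,\boldsymbol u)),\tag{4}$$

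and the set $\mathcal S_T:=\{H_T\ge0\}$. Thus $H_T$ is the value function of [1] with the terminal constraint removed.

The maxima exist because the solutions from $x$ form a compact set under locally uniform convergence [15]. Clearly $H_\infty\le H_T\le h$, and $\{H_\infty\ge0\}$ is the viability kernel. By Grönwall's inequality, $H_T$ is Lipschitz with constant $L_he^{L_fT}$.

**Definition 2.** Let $\delta\in(0,\infty]$. The horizon $T$ is *exact up to level $\delta$* if $H_T(x)\ge c$ implies $H_\infty(x)\ge c$ for all $x$ and all real $c\in[0,\delta]$.

**Proposition 1.** Let $T$ be exact up to level $\delta$. Then $b=\min\{H_T,\delta\}$ is a CBF for every choice of $\chi$. Moreover, $\mathcal S_T$ is the viability kernel, and $b=\min\{H_\infty,\delta\}$ on $\mathcal S_T$.

*Proof.* The last two claims follow from Def. 2 and $H_\infty\le H_T$. Let $x\in\mathcal S_T$, and let $\boldsymbol x$ be a trajectory attaining $H_\infty(x)$. Then $H_\infty(\boldsymbol x(t))\ge H_\infty(x)$, so $b(\boldsymbol x(t))\ge b(x)$ for all $t\ge0$. This gives control invariance. Since $f(x,\mathcal U)$ is compact and convex, $(\boldsymbol x(t)-x)/t$ converges to some $f(x,u)$ along a sequence $t\downarrow0$. As $b$ is Lipschitz, the left side of (3) is nonnegative. ∎

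### B. Plane Domains

We use two classical facts.

* If a Jordan domain has finite perimeter $P$, a conformal map from the unit disc onto it takes each circle $|z|=\rho<1$ to a curve of length at most $P$ [16, Sec. 6.3].
* Consider a simple polygon of perimeter $P$. For almost every $t>0$, the set of points at distance $t$ from its boundary has length at most $P$ inside the polygon and at most $P+2\pi t$ outside it [17].

**Lemma 2.** Let $\Gamma$ be a piecewise smooth simple closed curve of length $P$, and let $d$ be the signed distance to $\Gamma$. Let $c\ge0$ and $\eta>0$, and let $E\subseteq\{d\ge c\}$ be compact and connected. Then there is a simple closed curve, one of whose complementary components $\Omega$ satisfies

$$E\subset\Omega\subseteq\{d>c-\eta\}.$$

If $d$ is positive inside $\Gamma$, then $\Omega$ is bounded and the curve has length at most $P+\eta$. If $d$ is positive outside, the curve has length at most $P+2\pi c+\eta$.

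*Proof.* For $c=0$, move $\Gamma$ slightly into $\{d<0\}$ along a smooth transverse vector field.

For $c>0$, we may assume that $\Gamma$ is polygonal. Indeed, fine inscribed polygons through its corners are simple and no longer than $\Gamma$, and their signed distances converge uniformly to $d$. Apart from finitely many $t>0$, the set $\{d=t\}$ is then a finite disjoint union of simple closed curves made of segments and circular arcs. Choose such a $t\in(c-\eta,c)$ for which the second fact above holds. Let $\Omega$ be the component of $\{d>t\}$ containing $E$. The set $\{d\le t\}$ is connected, because each of its points is joined within it to $\Gamma$ by a shortest segment. Hence $\Omega$ is bounded by a single one of these curves. ∎

## III. CBF Construction

### A. Problem Setting

The state $x=(p,\psi,\xi)$ consists of a position $p\in\mathbb C$, a heading $\psi$, and an internal state $\xi$ of any dimension. The dynamics and the constraint are

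$$\dot p=v(x,u)e^{i\psi},\qquad\dot\psi=\omega(x,u),\qquad\dot\xi=f_\xi(x,u),\qquad h(x)=\min\{d(p),g(\xi)\}.\tag{5}$$

Here $d$ measures the clearance from obstacles. The function $g$ describes internal limits, for instance on speed and steering angle, and is omitted if there are none.

The *turning circle* $\mathcal O(x,u)$ is the circle through $p$ with tangent $e^{i\psi}$ and signed curvature $\omega(x,u)/v(x,u)$.

**Assumption 1.** For every $(x,u)\in\mathcal H\times\mathcal U$, we have $v(x,u)\ge v_{\min}>0$. Moreover, there is a trajectory from $x$ along which, for all times, the position stays on $\mathcal O(x,u)$ and $g$ is at least its initial value.

The vehicle thus only has to be able to continue its present turn. It need not be able to change its curvature quickly.

**Example 1.** The *kinematic bicycle* has no internal state. Its inputs satisfy $v_{\min}\le v\le v_{\max}$ and $|\omega|\le v/r$, where $r$ is the minimal turning radius. Keeping the input constant verifies Ass. 1.

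The assumption also holds for the following models. In each, $\{g\ge0\}$ lies in a compact box on which $v\ge v_{\min}$ and the formulas are regular. Clipping $\xi$ to this box inside $f$ gives the regularity required in Sec. II.

* A bicycle with $\xi=(v,\zeta)$, $\omega=v\tan(\zeta)/L$, and bounded inputs $\dot v,\dot\zeta$. Zero input holds the turn.
* An aircraft in coordinated level flight, with $\omega$ proportional to $\tan(\phi)/v$ and bounded acceleration and bank rate $\dot\phi$. Zero input holds the turn.
* A unicycle with $\xi=(v,\omega)$ and bounded force and torque. Zero input holds the turn.
* A point mass with a friction circle, $\dot v=u_1$, $\omega=u_2/v$, $|u|\le u_{\max}$. The input $(0,u_2)$ holds the turn.

*Remark 1.* In (5), the constraint acts on a point that does not slip sideways, such as the midpoint of the rear axle. Positive levels of $d$ account for a disc-shaped footprint around it. The example in [1] constrains the center of mass, which lies at distance $L/2$ from this point. An extra clearance of $L/2$ protects the center of mass, but our maximality statements concern constraints of the form (5).

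### B. Time Horizon

The horizon comes from the following inequality, which involves no dynamics.

**Theorem 3.** Let $\Omega$ be a Jordan domain of finite perimeter $P$. Let $\gamma:[0,\ell]\to\Omega$ be a unit-speed curve with Lipschitz tangent. If $\ell>2P$, then the osculating circle of $\gamma$ at $s$ lies in $\Omega$ for all $s$ in a set of positive measure.

We first construct a function that measures progress through a polygon. Let $\Pi$ be the interior of a simple polygon of perimeter $P_\Pi$, with $\partial\Pi$ oriented counterclockwise. For $p\in\Pi$ and a unit vector $\tau$, define

$$q(z):=\frac{2\langle z-p,i\tau\rangle}{|z-p|^2},\qquad k_1:=\max_{\partial\Pi}q,\qquad k_2:=-\min_{\partial\Pi}q .$$

The number $q(z)$ is the signed curvature of the circle through $z$ that has tangent $\tau$ at $p$. Both $k_j$ are positive and continuous in $(p,\tau)$. The open discs of radii $1/k_1$ and $1/k_2$ that are tangent to $\tau$ at $p$, on the left and on the right respectively, lie in $\Pi$.

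Choose *contact points* $z_1,z_2\in\partial\Pi$ at which the maximum and the minimum are attained. Let $\alpha_j\in(0,\pi)$ be the unsigned angle between $\tau$ and $z_j-p$. Let $\Sigma$ be the length of the oriented boundary arc from $z_1$ to $z_2$. Informally, this is the part of the wall that the vehicle has passed. With $W:=k_1+k_2$ and $\beta:=\alpha_1+\alpha_2-\pi$, set

$$\Psi:=2\Sigma+\langle 2p-z_1-z_2,\tau\rangle+\frac{2\beta}{W}.\tag{6}$$

We need one topological observation. Call $z\in\partial\Pi$ *visible* if the segment $[p,z)$ lies in $\Pi$. Contact points are visible, since these segments are chords of the two discs.

**(V)** Along the oriented boundary arc between distinct visible points $z$ and $z'$, a continuous branch of $\arg(\cdot-p)$ increases by the counterclockwise angle from $z-p$ to $z'-p$, taken in $(0,2\pi)$.

To see this, note that the arc and the two segments bound a simple polygon whose interior angle at $p$ is that angle. Cutting off the vertex $p$ by a small circular arc gives a closed curve of winding number zero about $p$, which proves (V). Since $\partial\Pi$ winds once about $p$, it follows that visible points have the same cyclic order on $\partial\Pi$ as their directions from $p$.

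**Lemma 4.** For every choice of contact points, $0\le\Psi\le2P_\Pi$.

*Proof.* Let $\theta$ be the polar angle about $p$, measured from $\tau$. By (V), it runs from $\alpha_1$ to $2\pi-\alpha_2$ along the arc from $z_1$ to $z_2$. The arc therefore contains a point $z$ with $\langle z-p,\tau\rangle<0$. Projecting its two parts onto $\tau$ gives

$$\Sigma\ge\langle z_1-p,\tau\rangle+\langle z_2-p,\tau\rangle .$$

On $\partial\Pi$ we have $|q|\le W$, that is, $|z-p|\ge2|\sin\theta|/W$. Hence

$$\Sigma\ge\frac2W\int_{\alpha_1}^{2\pi-\alpha_2}|\sin\theta|\,d\theta=\frac2W(2+\cos\alpha_1+\cos\alpha_2)\ge-\frac{2\beta}{W},$$

where we used $\cos\alpha_j\ge1-\alpha_j$. Adding the two bounds yields $\Psi\ge0$.

Replacing $\tau$ by $-\tau$ exchanges the contact points. It changes $\beta$ to $-\beta$ and $\Sigma$ to $P_\Pi-\Sigma$, and hence $\Psi$ to $2P_\Pi-\Psi$. This gives the upper bound. ∎

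**Lemma 5.** Let $\gamma$ be a regular curve in $\Pi$ with a polynomial parametrization on a compact interval. If its curvature satisfies

$$-k_2<\kappa<k_1\tag{7}$$

everywhere, then its length is at most $2P_\Pi$.

*Proof.* Evaluate all quantities at $p=\gamma(s)$ and $\tau=\gamma'(s)$, where primes denote derivatives with respect to arc length $s$. In the polynomial parameter, the sets of contact points are semialgebraic. By semialgebraic choice and the monotonicity theorem [18], we can select contact points and a finite partition of the interval with the following properties.

* On each open piece, $z_j$ is $C^1$, and it is either a fixed vertex or stays in the relative interior of one edge.
* At the partition points, $z_j$ has one-sided limits. By continuity, these are contact points.

We show that $\Psi'\ge1$ on each piece and that $\Psi$ has no downward jumps. Lemma 4 then finishes the proof. Write $\kappa_1:=\kappa$ and $\kappa_2:=-\kappa$. Statements for $j=2$ follow from those for $j=1$ by reflection.

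*Step 1: Motion of the contact points.* With $R=1/k_1$,

$$z_1=p+iR(1-e^{2i\alpha_1})\tau.\tag{8}$$

The counterclockwise unit tangent of the left circle at $z_1$ is $e^{2i\alpha_1}\tau$. For a contact inside an edge, this is also the direction of the oriented edge. So in both cases $z_1'=-\sigma_1e^{2i\alpha_1}\tau$, where $\sigma_1$ is the rate at which the motion of $z_1$ increases $\Sigma$. Define $\sigma_2$ likewise, so that $\Sigma'=\sigma_1+\sigma_2$.

Differentiating (8) with $\tau'=i\kappa\tau$ and dividing by $e^{i\alpha_1}\tau$ gives

$$(1-\kappa R)e^{-i\alpha_1}+2R'\sin\alpha_1+(2R\alpha_1'+\kappa R+\sigma_1)e^{i\alpha_1}=0.$$

The imaginary and real parts yield

$$\alpha_j'=\tfrac12k_j(1-\sigma_j)-\kappa_j,\qquad k_j'=k_j(k_j-\kappa_j)\cot\alpha_j.\tag{9}$$

At a fixed vertex, $\sigma_1=0$. On an edge, $e^{2i\alpha_1}\tau$ is constant, so $2\alpha_1'+\kappa=0$ and $\sigma_1=1-\kappa/k_1$. Thus $\sigma_j\ge0$ by (7). From (8) we also get

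$$\langle p-z_j,\tau\rangle'=1+\sigma_j\cos2\alpha_j-2\frac{\kappa_j}{k_j}\sin^2\alpha_j.\tag{10}$$

*Step 2: Growth on each piece.* Inserting (9) and (10) into the derivative of (6) gives

$$\Psi'=1+\sum_{j}\sigma_j\Big(2+\cos2\alpha_j-\frac{k_j}{W}\Big)+2Q,$$

where

$$Q=1-\sum_j\frac{\kappa_j}{k_j}\sin^2\alpha_j-\frac{\beta}{W^2}\sum_jk_j(k_j-\kappa_j)\cot\alpha_j .$$

The coefficients of the $\sigma_j$ are nonnegative, so it remains to show $Q\ge0$. For fixed $k_j$ and $\alpha_j$, the expression $Q$ is affine in $\kappa$. By (7) and symmetry, it suffices to consider $\kappa=-k_2$. There,

$$Q=\cos^2\alpha_2+\frac{k_2}{k_1}\sin^2\alpha_1-\frac{k_1}{W}\,\beta\cot\alpha_1 .$$

It is therefore enough to prove $\beta\cot\alpha_1\le\cos^2\alpha_2$. Put $a=\pi/2-\alpha_1$ and $y=\alpha_2-\pi/2$, both in $(-\pi/2,\pi/2)$. The claim becomes

$$(y-a)\tan a\le\sin^2y .$$

The left side is positive only if $a$ lies strictly between $0$ and $y$. Changing both signs if necessary, assume $0<a<y$. Then

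$$(y-a)\tan a\le\tan(y-a)\tan a=\frac{\cos(y-2a)-\cos y}{\cos(y-2a)+\cos y}\le\frac{1-\cos y}{1+\cos y}\le\sin^2y .$$

Hence $\Psi'\ge1$.

*Step 3: Jumps.* At a partition point, denote the one-sided limits by $z_j^\pm$ and $\alpha_j^\pm$. The quantities $p,\tau,\kappa,k_1,k_2$ are continuous there.

The derivation of (9) applies to any fixed point on the left. So the derivative of $q(z_1^-)$ at the partition point is $k_1(k_1-\kappa)\cot\alpha_1^-$. The right derivative of $k_1$ is $k_1(k_1-\kappa)\cot\alpha_1^+$. Since $k_1\ge q(z_1^-)$, with equality at this point, (7) implies $\alpha_1^+\le\alpha_1^-$. Likewise, $\alpha_2^+\le\alpha_2^-$.

By (V), the points $z_1^+,z_1^-,z_2^-,z_2^+$ occur in this cyclic order on $\partial\Pi$, where $z_j^+=z_j^-$ is allowed. Hence $\Sigma$ jumps by $\lambda_1+\lambda_2$. Here $\lambda_1$ is the length of the oriented arc from $z_1^+$ to $z_1^-$, and $\lambda_2$ is that of the arc from $z_2^-$ to $z_2^+$. We claim that

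$$\lambda_j\ge2(\alpha_j^--\alpha_j^+)/k_j.\tag{11}$$

Let $m$ be the center of the left disc. Compare the boundary arc from $z_1^+$ to $z_1^-$ with the counterclockwise arc of the left circle between the same points. By (V), $\arg(z-p)$ increases by $\alpha_1^--\alpha_1^+$ along both. Both avoid $p$ and the open disc, so on both

$$\operatorname{Re}\frac{z-p}{z-m}=1-\operatorname{Re}\frac{p-m}{z-m}>0 .$$

Thus $\arg(z-m)$ also changes by the same amount along both arcs, namely by $2(\alpha_1^--\alpha_1^+)$. As $|z-m|\ge1/k_1$ on $\partial\Pi$, (11) follows.

The jump of $\Psi$ is

$$\sum_j\Big(2\lambda_j+\langle z_j^--z_j^+,\tau\rangle-\frac{2(\alpha_j^--\alpha_j^+)}{W}\Big).$$

It is nonnegative by (11), $W\ge k_j$, and $|z_j^--z_j^+|\le\lambda_j$. ∎

*Proof of Theorem 3.* Suppose that for almost every $s$ the osculating circle is not contained in $\Omega$. By the first fact in Sec. II-B, an analytic simple closed curve in $\Omega$ of length at most $P$ encloses $\gamma$. A fine inscribed polygon has an interior $\Pi$ with $\gamma\subset\Pi$, $\overline\Pi\subset\Omega$ and $P_\Pi\le P$. Let $2\eta>0$ be the distance from $\overline\Pi$ to the complement of $\Omega$.

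A left tangent circle of radius less than $1/k_1+\eta$ stays at distance less than $2\eta$ from the left disc, so it lies in $\Omega$. The same holds on the right. Hence, almost everywhere,

$$-\frac{k_2}{1+\eta k_2}\le\kappa\le\frac{k_1}{1+\eta k_1}.$$

These bounds are continuous in $s$ and lie strictly between $-k_2$ and $k_1$.

Fix a compact subinterval of $(0,\ell)$. On it, mollify the heading angle of $\gamma$ and integrate. The resulting smooth curves converge to $\gamma$ in $C^1$, and their curvatures are local averages of $\kappa$. They therefore eventually lie in $\Pi$ and satisfy (7). Both properties persist under $C^2$ approximation by polynomial curves, and lengths converge. By Lemma 5, the subinterval has length at most $2P$. Thus $\ell\le2P$. ∎

### C. Construction of the Maximal CBF

We can now state the main result.

**Theorem 6.** Let system (5) satisfy Ass. 1. Let $d$ be the signed distance, positive inside, to a piecewise smooth simple closed curve of length $P$. Let

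$$T>2P/v_{\min}.$$

1. Every trajectory with $h\ge c\ge0$ on $[0,T]$ satisfies $\mathcal O(\boldsymbol x(\vartheta),u)\subseteq\{d\ge c\}$ for some $\vartheta\in[0,T]$ and $u\in\mathcal U$.
2. The horizon $T$ is exact up to level $\infty$. In particular, $H_T$ is a Lipschitz CBF, $\mathcal S_T$ is the viability kernel, and $H_T=H_\infty$ on $\mathcal S_T$.

*Proof.* Along such a trajectory, arc length is a bi-Lipschitz function of time. The path has a Lipschitz tangent and length at least $v_{\min}T$. Its osculating circle is $\mathcal O(\boldsymbol x(t),\boldsymbol u(t))$ for almost every $t$.

Let $\eta>0$ satisfy $2(P+\eta)<v_{\min}T$. By Lemma 2, the path lies in a Jordan domain $\Omega\subseteq\{d>c-\eta\}$ of perimeter at most $P+\eta$. Thm. 3 gives $(t_\eta,u_\eta)\in[0,T]\times\mathcal U$ with $\mathcal O(\boldsymbol x(t_\eta),u_\eta)\subset\Omega$. Let $(\vartheta,u)$ be a limit point as $\eta\to0$. The point at a given arc length along $\mathcal O(x,u)$ depends continuously on $(x,u)$. This proves the first claim.

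Now let $H_T(x)\ge c\ge0$. Follow an optimal trajectory until time $\vartheta$, and then hold the turn as in Ass. 1. This keeps $h\ge c$ forever, so $H_\infty(x)\ge c$. Prop. 1 gives the rest. ∎

*Remark 2.* The function $H_T$ is maximal in the following sense. If $b\le h$ and the sets $\{b\ge c\}$ are control-invariant for all $c\ge0$, then $b\le H_\infty\le H_T$ on $\{b\ge0\}$.

*Remark 3.* The first claim needs no optimality. Any feasible prediction, for example from a local solver, certifies that its initial state is viable. It also shows that a terminal constraint of the type in [1] holds automatically if $\mathcal F$ is the set of feasible states with a free turning circle.

**Example 2.** Place the kinematic bicycle in a rectangle of perimeter $P$ and width $w<2r$. No turning circle fits, so the kernel is empty by Thm. 6. Yet a straight run is feasible for the time $(P/2-w)/v_{\min}$. Letting $w\to0$ shows that the factor $2$ in Thm. 6 cannot be replaced by any number below $1/2$.

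### D. Construction with Free-Standing Obstacles

Let $\Gamma_1,\dots,\Gamma_N$ be the boundaries of obstacles, and let $\Gamma_0$ be an optional outer wall. All are piecewise smooth simple closed curves, with lengths $P_j$. Let $d=\min_jd_j$, where $d_j$ is the signed distance to $\Gamma_j$, positive on the free side. As in [1], we now use that states far from all obstacles are viable.

**Assumption 2.** There are $D>\delta>0$ such that the sets $\{d_j<D\}$ are pairwise disjoint, and $H_\infty(x)\ge\min\{h(x),\delta\}$ for all $x\in\mathcal H$ with $d(p)\ge D$.

For the kinematic bicycle, the second condition holds with $D=\delta+2r$, by the turning-circle argument of [1].

For each $j\ge1$, choose two discs with a common center $o_j$. The first has radius $\rho_j>0$ and lies in the obstacle. The second has radius $\Lambda_j$ and contains $\{d_j<D\}$.

**Theorem 7.** Let Ass. 1 and 2 hold, and let

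$$v_{\min}T>2\max\Big\{P_0,\ \max_{j\ge1}\,(P_j+2\pi\delta)\frac{\Lambda_j^2}{\rho_j^2}\Big\},$$

with $P_0=0$ if there is no wall. Then $T$ is exact up to level $\delta$. Hence $\min\{H_T,\delta\}$ is a Lipschitz CBF whose safe set is the viability kernel.

*Proof.* Consider a trajectory from $x$ with $h\ge c$ on $[0,T]$, where $c\in[0,\delta]$. If it reaches $\{d\ge D\}$, then $H_\infty(x)\ge c$ by Ass. 2. Otherwise, its path stays in a single set $\{d_j<D\}$.

We claim that for every small $\eta>0$, one of its turning circles lies in $\{d_j>c-\eta\}$. For $j=0$, this was shown in the proof of Thm. 6. For $j\ge1$, take $\Omega$ from Lemma 2 and use an inversion, as in [13]. The map $z\mapsto1/(z-o_j)$ takes $\Omega$, together with $\infty$ if $\Omega$ is unbounded, to a Jordan domain of perimeter at most

$$\frac{P_j+2\pi\delta+\eta}{(\rho_j-\eta)^2}.$$

The image of the path has length at least $v_{\min}T/\Lambda_j^2$. Möbius maps preserve osculating circles, so Thm. 3 proves the claim.

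Follow the trajectory to that turning circle and hold the turn. As long as $d_j<D$, we have $d=d_j$ and hence $h\ge c-\eta$. If $d_j$ reaches $D$, then at the first such time $d=D$ and $g\ge c$, and Ass. 2 provides a continuation with $h\ge c$. Thus $H_\infty(x)\ge c-\eta$ for all small $\eta$. ∎

For the kinematic bicycle, obstacles may also be close to each other, provided the narrow passages do not surround an obstacle. The horizon then depends only on the size of the narrow parts.

Let $d$ be any Lipschitz function. Define the *narrow part* $\mathcal N_c$ as the set of points of $\{d\ge c\}$ that lie in no closed disc of radius $2r$ contained in $\{d\ge c\}$.

**Theorem 8.** Consider the kinematic bicycle, and let $\delta>0$ and $P_*\ge0$. Suppose that for all $c\in[0,\delta]$ and $\eta>0$, every nonempty compact connected subset of $\mathcal N_c$ lies in a Jordan domain that is contained in $\{d>c-\eta\}$ and has perimeter at most $P_*$. Then every

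$$T>(2P_*+16\pi r)/v_{\min}$$

is exact up to level $\delta$.

*Proof.* Choose $\lambda>8\pi r$ with $v_{\min}T>2P_*+2\lambda$. Let $\gamma:[0,\ell]\to\{d\ge c\}$ be the path of a prediction, parametrized by arc length. It suffices to find, for each $\eta>0$, an admissible turning circle in $\{d>c-\eta\}$ at some point of $\gamma$.

If $\gamma([\lambda,\ell-\lambda])\subseteq\mathcal N_c$, Thm. 3 provides one. Otherwise, for some $s\in[\lambda,\ell-\lambda]$, the point $\gamma(s)$ lies in a closed disc $\Delta\subseteq\{d\ge c\}$ of radius $2r$. If $\gamma$ stays in $\Delta$ on $[s-\lambda,s]$ or on $[s,s+\lambda]$, apply Thm. 3 to a slightly larger open disc.

In the remaining case, $\gamma$ is outside $\Delta$ at some time before $s$ and at some time after $s$. Its distance to the center then has an interior local minimum $\rho\le2r$. If $\rho>0$, the heading there is perpendicular to the radius. In either case, one turning circle of radius $r$ has its center at distance $|\rho-r|\le r$ from the center of $\Delta$, so it lies in $\Delta$. ∎

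**Example 3.** Let $d$ be the signed distance to finitely many convex obstacles whose mutual distances are at least $4r+2\delta$. Let $c\in[0,\delta]$, and enlarge the obstacles by $c$. A free point at distance at least $2r$ from the enlarged obstacles is the center of a free disc of radius $2r$. Any other free point lies in the disc of radius $2r$ that touches the nearest enlarged obstacle at the nearest point, and this disc is free. So $\mathcal N_c=\emptyset$. Every $T>16\pi r/v_{\min}$ is therefore exact up to level $\delta$, whatever the number and size of the obstacles.

## IV. Relation to MPC

The MPC scheme with a general cost in [1] uses a known control-invariant terminal set. With an exact horizon, this set can be dropped. At the times $t_k=k\Delta t$, consider

$$\min_{\boldsymbol u}\ J(\boldsymbol x(t_k),\boldsymbol u)\quad\text{s.t.}\quad \boldsymbol u(t)\in\mathcal U,\quad h(\boldsymbol\varphi(t;\boldsymbol x(t_k),\boldsymbol u))\ge0\quad\forall t\in[0,T+\Delta t],\tag{12}$$

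with an arbitrary cost $J$. A feasible input, not necessarily optimal, is applied for the time $\Delta t$.

**Corollary 9.** Under the premises of Thm. 6, 7 or 8, problem (12) is feasible exactly on the viability kernel. If it is feasible at $t_0$, it is feasible at every $t_k$, and the closed-loop state stays in the kernel at all times.

*Proof.* Problem (12) is feasible at every viable state. Conversely, take a feasible prediction and $t\in[0,\Delta t]$. Its remainder after time $t$ satisfies (2) for a duration of at least $T$. So the state at time $t$ lies in $\mathcal S_T$, which is the kernel. Induction over $k$ completes the proof. ∎

## V. A Workspace Without an Exact Horizon

Some condition on free-standing obstacles is necessary. We show this with a closed slalom course in which small errors grow from pole to pole.

**Theorem 10.** For the kinematic bicycle with $r=v_{\min}=v_{\max}=1$, there is a workspace with a piecewise smooth wall and one piecewise smooth obstacle such that $\mathcal S_T$ is not control-invariant for any finite $T$.

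*Proof. Step 1: The workspace.* Take the arc $\{2+e^{i\phi}\mid|\phi|\le\pi/6\}$ and its rotations about the origin by multiples of $\pi/6$. Join consecutive copies by right-turning unit arcs of length $\pi/6$. Their centers are the corresponding rotations of $2+2e^{i\pi/6}$. The result is a closed $C^1$ curve $\Gamma_*$, which is simple because it is a radial graph.

Number its arcs counterclockwise and periodically, and denote their centers by $m_j$. Let the *pole* $\pi_j$ be the point at arc length $a=1/25$ from the start of arc $j$.

The closed tube of half-width $w=10^{-4}$ around $\Gamma_*$ consists of one annular sector per arc. From sector $j$, remove the open right-angled wedge with apex $\pi_j$ whose axis points to $m_j$. The remaining set $\mathcal A$ is a closed topological annulus. Let $d$ be the signed distance to its boundary.

In sector $j$, call $|p-m_j|-1$ the *offset*. It changes sign when the vehicle crosses from one sector to the next. It must be nonnegative when the vehicle passes the pole.

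*Step 2: Errors grow.* Let $\theta$ be the angle between the heading and the tangent of $\Gamma_*$ at the nearest point. Consider a trajectory that stays in $\mathcal A$ forever and starts with $|\theta|<1/10$.

In the tube, $|\dot\theta|\le3$. If $|\theta|$ reached $1/10$, the vehicle would subsequently move sideways by at least $\sin(1/20)/60>2w$, which is impossible. So $|\theta|<1/10$ at all times. The vehicle therefore passes through the sectors in order, each in a time less than $\pi/2$.

Suppose that it enters a sector at $X$ with offset $-\varepsilon<0$ and leaves it at $Z$. Let $Y$ be the first point in the sector with offset zero. It occurs no later than the pole, so $|X-Y|\le a+w<1/20$.

After an isometry, the sector has center $0$, the motion is counterclockwise, and $Y=1$. The heading at $Y$ is $ie^{-i\theta_0}$ with $0\le\theta_0<1/10$. The left tangent unit disc at $Y$ has center

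$$m=1-e^{-i\theta_0}=|m|\,ie^{-i\theta_0/2}.$$

A curve with $|\kappa|\le1$ does not enter a tangent unit disc within arc length $\pi/2$ of the point of tangency. Indeed, as a graph over its tangent line, the sine of its slope angle is $1$-Lipschitz, so the graph stays between the two tangent circles. For $z\in\{X,Z\}$ we thus have $|z-m|\ge|Y-m|$, that is,

$$|z|^2-1\ge2\langle z-Y,m\rangle .$$

For $z=X$, this gives $\varepsilon\le1-|X|^2\le|m|/10$. For $Z=|Z|e^{i\phi}$, where $\pi/6-a\le\phi\le\pi/3$, it gives

$$|Z|^2-1\ge2|m|\big(|Z|\sin(\phi+\theta_0/2)-\sin(\theta_0/2)\big)\ge0.8\,|m|.\tag{13}$$

Hence $|Z|-1\ge8\varepsilon/(2+w)>3\varepsilon$. The next sector is entered with an offset below $-3\varepsilon$. Repeating the argument contradicts the finite width of the tube. So the trajectory never enters a sector with negative offset.

Now let $x_{\theta_0}$ be the state at the pole $\pi_0$ whose heading is turned away from $m_0$ by an angle $\theta_0\in(0,1/10)$. If this state were viable, (13) with $Y=\pi_0$ would give $|Z|>1$. The next sector would then be entered with negative offset. Thus $x_{\theta_0}$ is not viable.

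*Step 3: These states survive for a long time.* Let $m_0'$ be the center, near $m_0$, of a unit circle tangent to the heading at $x_{\theta_0}$. Recursively, choose $m_{j+1}'$ near $m_{j+1}$ with

$$|m_{j+1}'-m_j'|=2,\qquad|m_{j+1}'-\pi_{j+1}|=1 .$$

At $\theta_0=0$, the gradients of these two equations enclose the angle $a$, so they are independent. By the implicit function theorem, any fixed number of these centers exists for small $\theta_0$, and $m_j'\to m_j$ as $\theta_0\to0$.

Consecutive unit circles around the $m_j'$ are tangent, so they form an admissible path. This path runs through the poles and converges to $\Gamma_*$ in $C^1$ over any fixed length. For small $\theta_0$, it therefore stays in the tube and avoids the wedges over that length.

Hence, for each $T$, some $x_{\theta_0}$ lies in $\mathcal S_T$ and is not viable. A control-invariant subset of $\mathcal H$ contains only viable states, so $\mathcal S_T$ is not control-invariant. ∎

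## VI. Conclusion

For planar vehicles that do not slip, keep a minimum speed and can hold a turn, a prediction over more than twice the perimeter of a simply connected workspace decides viability exactly. It gives the maximal CBF, its Lipschitz continuity, and recursively feasible MPC without a terminal set. Exactness extends to free-standing obstacles under the conditions of Sec. III-D, and it can fail when a narrow passage surrounds an obstacle. The best constant in the horizon bound lies between $1/2$ and $2$, and its value remains open.
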